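# How much width does PDE order cost a PINN?

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Park and Kang proved that gradient flow trains a two-layer ReLU$^p$ physics-informed neural network (PINN) on a $k$th-order linear PDE in dimension $d$, at the rate $\lambda_0$ set by the limiting Gram matrix. Their width condition contains the factor $\binom{d+k}{d}^{14}$, and they left its sharpness open. We determine the optimal width up to a factor $e^{o(p)}$. For a bounded number of separated collocation points, and data bounded relative to $\lambda_0$, it equals $\exp(\mathcal E+o(p))$, where

$$\mathcal E(d,k,p)=p+d\,\operatorname{arsinh}\sqrt{\frac{k(2p-k)}{d(d+2p)}}\in[p,2p].$$

The upper bound is non-asymptotic, requires no bound on the coefficients of the PDE, and extends to variable splitting. The lower bound exhibits a well-conditioned problem on which training stalls at smaller widths. Order and dimension therefore do reinforce each other, but together they can at most double the exponent.

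## 1 Introduction

PINNs solve a partial differential equation by minimizing its residual over a family of neural networks. They are often hard to train when the equation has high order or many variables, and it is natural to ask how much of this difficulty is a need for width.

Song, Park and Kang [1] studied this question for two-layer networks of width $m$ with activation ReLU$^p$, $p\ge k+1$. They showed that, with probability at least $1-\delta$, the loss along the gradient flow (GF) satisfies

$$\mathcal L(t)\le e^{-\lambda_0t}\mathcal L(0)\qquad\text{for all }t\ge0,\tag{1}$$

provided that

$$m>C\binom{d+k}{d}^{14}p^{7k+4}\,2^{6p}\Big(\log\frac{md}{\delta}\Big)^{4p}.\tag{2}$$

Here $\lambda_0$ is the least eigenvalue of the limiting Gram matrix. The constant $C$ depends on $\lambda_0$, the sample sizes, the data and a bound on the coefficients. They interpreted (2) as a curse of dimensionality that is amplified by the order. They also noted that (2) is only sufficient, and asked for necessary conditions [1, Remark 4.5 and Section 6].

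In this paper we prove (1) under a much weaker condition, and we show that the exponent of the new condition is optimal jointly in $d$, $k$ and $p$.

### 1.1 Related Work

**Width conditions for PINNs** The Gram matrix method of Du et al. [2] was applied to second-order PINNs by Gao et al. [3]. For the heat equation with ReLU$^3$, Xu et al. [4] reduced the width to $d^8\lambda_0^{-4}$, up to logarithms. Stochastic methods are treated in [5] and broad classes of operators in [6]. Lyu [7] allows linear constraints of any fixed order, with smooth activations and bounded initialization. The width there scales as $\lambda_0^{-3}$, and order and dimension enter through regularity constants. Jin and Wu [8] estimate the extreme Gram eigenvalues for the Poisson equation. To our knowledge, no earlier work determines how the necessary width depends on order and dimension.

**Origins of the techniques** Combining a matrix Chernoff bound with singular value perturbation and a path length estimate is standard [9, 10]. So is normalizing random features by their covariance [11]. Our Lemma C.2 extends to time-dependent kernels the bound of Gupta et al. [12] on the path length for a quadratic loss. The principle that a sample mean needs about $\exp(\text{relative entropy})$ samples is due to Chatterjee and Diaconis [13], and it accounts for the first term $p$ of $\mathcal E$. The second term comes from a moment inequality for polynomials. We prove it by the entropy method of Gross [14]; an analogue on the Boolean cube was found by Kirshner and Samorodnitsky [15]. Our extremal polynomials concentrate near the largest zero of an orthogonal polynomial, as in [16].

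### 1.2 Main Contributions

- We prove (1) at width $e^{\mathcal E}$ times an explicit prefactor. For a fixed number of separated points, the condition is uniform in the dimension and in the coefficients.
- We prove a lower bound with the same exponent, uniformly in $k$ and $d$.
- We extend the upper bound to variable splitting, which improves the general theorem [1, Theorem 4.3].

## 2 Mathematical Setup

**Linear PDEs and PINNs** We keep the model of [1]. On a bounded domain $\Omega\subset\mathbb R^d$, consider

$$\mathcal N[u]=\sum_{|\alpha|\le k}a_\alpha\partial^\alpha u=f\ \text{ in }\Omega,\qquad \mathcal B[u]=\sum_{|\alpha|\le1}\tilde a_\alpha\partial^\alpha u=g\ \text{ on }\partial\Omega .$$

Write $y=(x,\tfrac12)$ and assume $|y|\le1$ on $\bar\Omega$. For integers $p>k\ge1$, the network is

$$\phi(x;\theta)=\frac1{\sqrt m}\sum_{r=1}^m v_r\,(w_r\cdot y)_+^p,\qquad \theta=(w_r,v_r)_{r\le m}.$$

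Fix $n_o\ge1$ interior points, $n_b\ge1$ boundary points and a weight $\nu>0$. The residual vector $\rho(\theta)$ lists $n_o^{-1/2}(\mathcal N[\phi]-f)$ at the interior points and $(\nu/n_b)^{1/2}(\mathcal B[\phi]-g)$ at the boundary points. Let $b$ be the vector of values of $f$ and $g$ with the same scaling. The loss is $\mathcal L=\frac12|\rho|^2$.

**Gradient flow** The initial weights are independent, with $w_r\sim N(0,I_{d+1})$ and $v_r$ uniform on $\{\pm1\}$. Both layers follow $\dot\theta=-\nabla\mathcal L$. When $p=k+1$ the gradient has jumps. We then use the Clarke subdifferential, and our statements hold for every solution.

The limiting Gram matrix is $G=\mathbb E[(\partial_v\rho)(\partial_v\rho)^\top]$, and $\lambda_0$ is its least eigenvalue. We assume $\lambda_0>0$, since otherwise (1) is trivial; see [1, Proposition 3.1] for positivity.

**Parameters of a problem** Let $n$ be the number of collocation points and $\Delta>0$ their least mutual distance. Let $d_*\le\min(n,d+1)$ be the dimension of the span of the corresponding vectors $y$. Put

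$$\kappa=\operatorname{tr}G/\lambda_0,\qquad B=|b|^2/\lambda_0 .$$

From now on $C$ denotes absolute constants.

## 3 The Exact Impact of PDE Order on Width

Our first theorem replaces condition (2).

**Theorem 3.1** (Special Case). *Let $\delta\in(0,1)$ and put*

$$\Gamma=\min\Big\{p^5\kappa(\kappa+B),\ \ (np/\Delta)^{Cd_*}(1+B)\Big\},\qquad \Lambda=\log(\Gamma/\delta).$$

*If*

$$m\ \ge\ C\,\Gamma\Lambda\,\Big(1+C\sqrt{\Lambda/p}\Big)^{2p}\,e^{\mathcal E(d,k,p)},\tag{3}$$

*then (1) holds with probability at least $1-\delta$.*

This is the single-network case of Theorem 4.1. The right side of (3) is $e^{\mathcal E+o(p)}$ whenever $\Lambda=o(p)$. The next theorem, proved in Appendix C.2, shows that this exponent cannot be lowered.

**Theorem 3.2** (Lower Bound). *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all sufficiently large $p$, all $1\le k<p$ and all $d\ge1$. There is a problem of order at most $k$, with constant coefficients bounded by $5$, such that*

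$$n_o=n_b=\nu=1,\quad \Delta=\tfrac12,\quad f=1,\quad g=0,\quad \operatorname{tr}G=2,\quad\lambda_0\ge\tfrac18 ,$$

*and such that, for every $m\le e^{\mathcal E(d,k,p)-\varepsilon p}$, with probability at least $1-2/\sqrt p$,*

$$\mathcal L(0)\le\sqrt p\qquad\text{and}\qquad \mathcal L(t)\ge\tfrac14\ \text{ for all }t\le c\sqrt p .$$

*In particular, (1) fails on this event.*

All the quantities that enter the constant of (2) stay bounded in this example.

**Corollary 3.3.** *Fix $\delta\in(0,1)$, $n_0\ge2$, $\Delta_0\in(0,\frac12]$ and $B_0\ge8$. Consider all problems of order at most $k$ in dimension $d$ with $n\le n_0$, $\Delta\ge\Delta_0$ and $B\le B_0$. Let $m^*(d,k,p)$ be the least integer such that, for each of them and each $m\ge m^*$, (1) holds with probability at least $1-\delta$. Then, uniformly in $1\le k<p$ and $d\ge1$,*

$$\log m^*(d,k,p)=\mathcal E(d,k,p)+o(p)\qquad(p\to\infty).$$

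*Proof.* On this class $\Lambda=O(\log p)$, so (3) gives $\log m^*\le\mathcal E+O(\sqrt{p\log p})$. The problem of Theorem 3.2 belongs to the class. ∎

**Comparison with the earlier condition** The first entry of $\Gamma$ needs no separation of the points. With bounded coefficients and weights, Hölder's inequality gives $\operatorname{tr}G=O\big(\binom{d+k}{d}^2p^{2k+p}\big)$. Up to logarithms, this entry already lowers the power of $\binom{d+k}d$ in (2) from $14$ to $4$. It also lowers the power of $1/\lambda_0$, which is $4$ in the proof of [1], to $2$. The power of $\log(1/\delta)$ falls from $4p$ to $p+1$. The second entry removes the binomial coefficient and the coefficient bound altogether, and $\lambda_0$ then enters only through $B$.

**The cost of high order** The exponent $\mathcal E$ increases with $p$, which supports the choice $p=k+1$ recommended in [1]. For this choice, if $k\to\infty$ and $d/k\to\beta\in[0,\infty]$, then

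$$\frac1k\log m^*\ \longrightarrow\ 1+\frac\beta2\log\Big(1+\frac2\beta\Big).$$

The optimal width is thus $e^{(1+o(1))k}$ in low dimension and $e^{(2+o(1))k}$ in high dimension.

**The cost of high dimension** We have

$$0\le\mathcal E-p\le\min\Big\{\sqrt{k(2p-k)},\ \tfrac d2\log\big(1+\tfrac{2p}d\big)\Big\}\le p.\tag{4}$$

Dimension changes the leading exponent only when neither $d$ nor $k$ is small compared with $p$. In this sense the amplification proposed in [1] is real. However, it saturates. For fixed $k$ and $p$, the width $m^*$ stays bounded as $d\to\infty$, while (2) grows at least like $d^{14k}$.

## 4 Extension to Variable Splitting

### 4.1 The Split System

Variable splitting chooses orders $0=\xi_0<\dots<\xi_{L+1}=k$. For $0\le\ell\le L$, it represents the derivatives of order $\xi_\ell$ by a separate network

$$\phi_\ell(x)=\frac1{\sqrt m}\sum_{r=1}^m v_{\ell r}\,(w_{\ell r}\cdot y)_+^p,\qquad v_{\ell r}\in\mathbb R^{J_\ell}.$$

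The hidden weights are initialized as before, and the entries of the $v_{\ell r}$ are independent signs. The loss penalizes the PDE, the boundary condition and the mismatch between consecutive networks [1, Section 4.1]. It involves derivatives of order at most $|\xi|=\max_\ell(\xi_{\ell+1}-\xi_\ell)$, and one takes $p>|\xi|$.

We use only the following structure. The loss is $\frac12|\rho|^2$ with $\rho\in\mathbb R^N$. Each entry of $\rho+b$ is a linear combination of derivatives of order at most $|\xi|$ of the $J=\sum_\ell J_\ell$ outputs, evaluated at one of the $n$ points. We define $G,\lambda_0,\kappa,B$ from this $\rho$ as before.

### 4.2 Analysis

**Theorem 4.1** (General Case). *Let $\delta\in(0,1)$ and put*

$$\Gamma=\min\Big\{p^5\kappa(\kappa+B),\ \ J^3N^6(np/\Delta)^{Cd_*}(1+B)\Big\},\qquad\Lambda=\log(\Gamma/\delta).$$

*If $m\ge C\,\Gamma\Lambda\,(1+C\sqrt{\Lambda/p})^{2p}\,e^{\mathcal E(d,|\xi|,p)}$, then (1) holds with probability at least $1-\delta$.*

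The proof is in Appendix C.1. Theorem 3.1 is the case $J=1$, $N=n$, where the factor $n^6$ is absorbed into $(np/\Delta)^{Cd_*}$.

**Smaller powers:** With bounded coefficients and weights, $\operatorname{tr}G=O\big(\binom{d+k}{d}\binom{d+|\xi|}{d}^2p^{2|\xi|+p}\big)$. The two binomial coefficients have powers $6$ and $8$ in [1, Theorem 4.3]. Up to logarithms, they have powers at most $2$ and $4$ here.

**Finest splitting:** Take $|\xi|=1$ and $p=2$, and fix $d,n,\Delta,B$. Then $J$ and $N$ are polynomial in $k$, and so is the sufficient width. Without splitting, Theorem 3.2 forces exponential width in the worst case. In this comparison, $B$ refers to each formulation's own Gram matrix.

## 5 Conclusion

We identified the exponent of the width at which GF trains ReLU$^p$ PINNs at the rate $\lambda_0$, as a function of order, dimension and power.

The lower bound is a worst case over operators and is asymptotic in $p$. It concerns the guarantee (1), and does not exclude that narrower networks converge after a longer time. We do not claim that the prefactor $\Gamma$ is optimal. As in [1], we treat $\lambda_0$ as a parameter, and we study the empirical loss in continuous time.

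## References

[1] C. Song, Y. Park, M. Kang. How does PDE order affect the convergence of PINNs? *NeurIPS*, 2024.

[2] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

[3] Y. Gao, Y. Gu, M. Ng. Gradient descent finds the global optima of two-layer physics-informed neural networks. *ICML*, 2023.

[4] X. Xu, T. Du, W. Kong, B. Shan, Y. Li, Z. Huang. Convergence analysis of natural gradient descent for over-parameterized physics-informed neural networks. arXiv:2408.00573.

[5] B. Jin, L. Wu. Convergence of stochastic gradient methods for wide two-layer physics-informed neural networks for the Poisson equation. arXiv:2508.21571.

[6] W. Zhao, T. Luo. Convergence guarantees for gradient-based training of neural PDE solvers: from linear to nonlinear PDEs. arXiv:2505.14002.

[7] Z. Lyu. Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints. arXiv:2610.04357.

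[8] B. Jin, L. Wu. On the extreme eigenvalues of the Gram matrix in physics-informed neural networks for the Poisson equation. arXiv:2608.22426.

[9] S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[10] Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. arXiv:2101.09612.

[11] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.

[12] C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.

[13] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

[14] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

[15] N. Kirshner, A. Samorodnitsky. A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres. arXiv:1909.11929.

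[16] G. Kabatiansky, V. Levenshtein. On bounds for packings on a sphere and in space. *Probl. Inf. Transm.*, 1978.

[17] M. Abramowitz, I. Stegun. *Handbook of Mathematical Functions*, 1964, §22.14.

[18] E. Carlen. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1991.

[19] D. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory*, 1974.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[21] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[22] C. Dunkl, Y. Xu. *Orthogonal Polynomials of Several Variables*, 2nd ed., Cambridge, 2014, §1.5.

## A Mathematical Notations

In the appendices, $k$ is the largest order of differentiation allowed in the loss, so it stands for $|\xi|$ in Theorem 4.1. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. For functions of $w\in\mathbb R^{d+1}$, both $\mathbb E$ and $\|\cdot\|_q$ refer to the standard Gaussian density $\gamma$. The symbol $\operatorname{avg}_U$ is the Lebesgue average over $U$.

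**Geometry.** Let $y_1,\dots,y_n$ be the augmented points, $V$ their span and $H_i=y_i^\perp$. Since $|y_i\wedge y_j|\ge|x_i-x_j|/2$, the angle between $y_i$ and $y_j$ has sine at least $\Delta/2$ for $i\neq j$. Also $2\le d_*\le n$, $\Delta\le\sqrt3$ and $np/\Delta>2$. The letter $A$ denotes quantities of the form $(np/\Delta)^{Cd_*}$.

**The exponent.** For $0\le k\le p$, put

$$s=\sqrt{k(2p-k)},\qquad S=\sqrt{s^2+d(d+2p)},\qquad\sigma=\frac{S-s}{S+s}.$$

Then

$$\mathcal E=p-\frac d2\log\sigma,\qquad \frac{(S+s)^2}{d+2p}=\frac d\sigma,\qquad 1\le\frac1\sigma\le1+\frac{2p}d .\tag{5}$$

Together with $\operatorname{arsinh}z\le z$, this gives (4). By its definition, $\mathcal E$ is nondecreasing in $k$ and in $p$. We abbreviate

$$W(\Lambda)=e^{\mathcal E}\big(1+C\sqrt{\Lambda/p}\big)^{2p}.$$

**Features.** Let $\bar w$ denote the first $d$ coordinates of $w$. Since $\partial_x^\alpha(w\cdot y)_+^p=\frac{p!}{(p-|\alpha|)!}\bar w^\alpha(w\cdot y)_+^{p-|\alpha|}$, we have

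$$\rho=\frac1{\sqrt m}\sum_{\ell,r}\Psi_\ell(w_{\ell r})v_{\ell r}-b,\qquad G=\sum_\ell\mathbb E\,\Psi_\ell\Psi_\ell^\top .$$

Each entry of the $N\times J_\ell$ matrix $\Psi_\ell(w)$ has the form $(w\cdot y_i)_+^{p-k}Q(w)$, with $Q$ a homogeneous polynomial of degree $k$. The normalized features $\Phi_\ell=G^{-1/2}\Psi_\ell$ satisfy $\sum_\ell\mathbb E\,\Phi_\ell\Phi_\ell^\top=I_N$.

**The flow.** For almost every $t$ we have $\dot\theta=-\mathbf D^\top\rho$, where $\mathbf D$ is the Jacobian of $\rho$. For a neuron lying on some $H_i$, the derivative $\nabla\Psi_\ell$ in $\mathbf D$ is a convex combination of its limits from the adjacent cells. These limits agree on vectors tangent to all hyperplanes that contain the neuron, and its velocity is such a vector for almost every $t$. Hence the chain rule holds. With $K=\mathbf D\mathbf D^\top$,

$$\dot\rho=-K\rho,\qquad \dot{\mathcal L}=-|\dot\theta|^2=-\rho^\top K\rho,\qquad|\theta(t)-\theta(0)|^2\le t\,\mathcal L(0).\tag{6}$$

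The last bound shows that solutions extend to all times. If $K\succeq G/2$ throughout, then (1) follows.

**A cone of polynomials.** Call a polynomial *admissible* if it equals $(w\cdot e)^aQ(w)$, where $e$ is a unit vector, $Q$ is homogeneous of degree at most $k$, and the total degree is at most $p$. Partial derivatives of admissible polynomials are admissible.

Let $\mathcal C$ be the cone of finite sums of squares of admissible polynomials. The admissible polynomials of norm one form a compact set. By Carathéodory's theorem, $\mathcal C$ therefore also contains every integral of its elements that has finite mean.

## B Calculations

### B.1 Polynomials

**Lemma B.1.** *Let $P$ be admissible and $M\in\mathcal C$.*

*(a) $|\nabla^jP|^2\in\mathcal C$ and $\mathbb E|\nabla^jP|^2\le p^j\,\mathbb EP^2$.*

*(b) For $R>0$ there is $M^R\in\mathcal C$ with $\sup_{|h|\le R}M(w+h)\le M^R(w)$ and $\mathbb EM^R\le e^{2R\sqrt p}\,\mathbb EM$.*

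*(c) $\mathbb E[M\mathbf 1_{\{|w\cdot e|\le h\}}]\le(p+1)h\,\mathbb EM$ for every unit vector $e$ and every $h>0$.*

*Proof.* The Hermite expansion gives $\mathbb E|\nabla Q|^2\le p\,\mathbb EQ^2$ for every polynomial $Q$ of degree at most $p$. Iterating proves (a).

For (b) and (c) we may take $M=P^2$. Taylor's formula and the Cauchy–Schwarz inequality give

$$P(w+h)^2\le e^{R\sqrt p}\sum_j\frac{R^jp^{-j/2}}{j!}|\nabla^jP(w)|^2 ,$$

and (b) follows from (a).

By Cramér's inequality [17], the orthonormal Hermite polynomials are bounded by $1.09\,e^{x^2/4}$. So a univariate polynomial of degree at most $p$ satisfies $Q(x)^2\le1.19\,(p+1)e^{x^2/2}\,\mathbb EQ^2$. Integrating over $|x|\le h$ on each line parallel to $e$ proves (c). ∎

The next lemma is the source of the exponent $\mathcal E$.

**Lemma B.2.** *For admissible $P$ and $2\le q\le4$,*

$$\|P\|_q\le\sqrt{p+2}\,\exp\Big\{\Big(\frac12-\frac1q\Big)\big(\mathcal E+C\sqrt p+Cp(q-2)\big)\Big\}\,\|P\|_2 .$$

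*Proof.* By monotonicity of $\mathcal E$ and a rotation, assume that $P=x^aQ$ has degree exactly $p\ge1$, where $w=(x,w')$ and $a=p-k\ge0$. Write $\Delta_w$ and $\Delta_{\mathbb S}$ for the Laplacians of $\mathbb R^{d+1}$ and of its unit sphere.

*Step 1: reduction to eigenfunctions.* The even and odd parts of $P$ in $x$ are orthogonal. Each has the form $x^{a'}Q'(x^2,w')$ with $a'\in\{a,a+1\}$. Let $\mathcal H=-\Delta_{\mathbb S}+a'(a'-1)x^{-2}$. If $F$ has this form and is homogeneous of degree $l$, then on the sphere

$$\mathcal HF=l(l+d-1)F-\big[\Delta_wF-a'(a'-1)x^{-2}F\big].$$

The bracket has the same form and degree $l-2$. On the sphere, lower degrees of the same parity embed into degree $p$ by multiplication with powers of $|w|^2$. Thus $\mathcal H$ is a symmetric operator on the polynomials of this form and degree $p$. Its eigenvalues are among the numbers $l(l+d-1)$, $l=p,p-2,\dots$.

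It follows that $P$ is an orthogonal sum of at most $p+2$ eigenfunctions, each homogeneous of degree $p$. It suffices to prove the lemma for one such eigenfunction $F$, without the factor $\sqrt{p+2}$.

*Step 2: information on the sphere.* Let $\pi\propto|F|^q$ be a probability density on the sphere. Put

$$I=\int\frac{|\nabla\pi|^2}{\pi},\qquad t=\int x^2\pi,\qquad c_q=\frac{4(q-1)}{q^2}=1-\frac{(q-2)^2}{q^2}.$$

Multiply the eigenvalue equation by $|F|^{q-2}F$ and integrate by parts. Since $\int x^{-2}\pi\ge1/t$, this gives

$$c_qI+4a(a-1)/t\le4p(p+d-1).\tag{7}$$

On the sphere, $\Delta_{\mathbb S}x^2=2-2(d+1)x^2$ and $|\nabla x^2|^2=4x^2(1-x^2)$. Integrate the first identity against $\pi$. Integration by parts and the Cauchy–Schwarz and Jensen inequalities give

$$((d+1)t-1)^2\le I\,t(1-t).$$

With $Y=I+2(d+1)$, this implies $1/t\ge1+(d^2-1)/Y$. Put $\beta=4(s^2+pd)$. Substituting in (7), and using $s^2=p^2-a^2$ and $2(d+1)\le\beta/p$, we obtain

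$$c_qY^2-(1+1/p)\beta\,Y+4a(a-1)(d^2-1)\le0 .$$

We have $\beta^2-16a^2d^2=16s^2S^2$ and $\beta\ge4pd$. So the discriminant of this quadratic is at most

$$16s^2S^2+\beta^2\big(4/p+1/d^2+1-c_q\big).$$

Put $\epsilon=p^{-1/2}+d^{-1}+q-2$. Bounding $Y$ by the larger root gives

$$I\le Y\le(1+C\epsilon)\,\frac{\beta+4sS}{2}=(1+C\epsilon)\big((S+s)^2-d^2\big).\tag{8}$$

*Step 3: entropy.* Let $\mu\propto|F|^q\gamma$ be a probability density on $\mathbb R^{d+1}$. Under $\mu$, the direction of $w$ has density $\pi$, and $|w|^2$ is an independent $\chi^2_{d+1+qp}$ variable. The Fisher information of $\mu$ is therefore

$$\mathcal F=\mathbb E_\mu\Big(\frac{qp}{|w|}-|w|\Big)^2+I\,\mathbb E_\mu|w|^{-2}=2+\frac{(d-1)^2+I}{d-1+qp}.$$

Since $S+s\le d+2p$, we have $1-d^2/(S+s)^2\le\min(1,4p/d)$. Hence (5) and (8) give

$$\mathcal F\le\frac d\sigma\,\big(1+C\epsilon\min(1,p/d)\big)\,(1+3/d).$$

The Euclidean logarithmic Sobolev inequality [18] states that $\int\mu\log\mu\le\frac{d+1}2\log\frac{\mathcal F}{2\pi e(d+1)}$, where $\pi$ now denotes the usual constant. Therefore

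$$\int\mu\log\frac\mu\gamma\le\frac{qp}2+\frac{d+1}2\log\frac{\mathcal F}{d+1}\le\mathcal E+C\sqrt p+Cp(q-2).$$

The last step uses $\log(1/\sigma)\le\log(1+2p)$ and $\epsilon\min(d,p)\le\sqrt p+1+p(q-2)$.

Finally, $\frac{d}{dq}\log\|F\|_q=q^{-2}\int\mu\log(\mu/\gamma)$. Integrating from $2$ to $q$ completes the proof. ∎

**Lemma B.3.** *If $M\in\mathcal C$ and $\Lambda\ge\log(2p)$, then $\mathbb E[M\mathbf 1_{\{M>W(\Lambda)\mathbb EM\}}]\le e^{-\Lambda}\,\mathbb EM$.*

*Proof.* Normalize $\mathbb EM=1$. We use $\mathbb E[M\mathbf 1_{\{M>T\}}]\le T^{-z}\,\mathbb EM^{1+z}$.

If $\Lambda\le p$, take $z=\sqrt{\Lambda/p}$. Minkowski's inequality and Lemma B.2 give

$$\mathbb EM^{1+z}\le(p+2)^2\,e^{z(\mathcal E+C\sqrt p+Cpz)}.$$

So $T=e^{\mathcal E+C'pz}$ works for a large absolute constant $C'$.

If $\Lambda>p$, take $z=\Lambda/p$. Hypercontractivity, $\|P\|_q\le(q-1)^{p/2}\|P\|_2$ [14], gives $\mathbb EM^{1+z}\le(1+2z)^{p(1+z)}\le(3e^2z)^{pz}$. So $T=(3e^3z)^p$ works.

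In both cases $T\le W(\Lambda)$ if the constant in $W$ is large enough. ∎

### B.2 Piecewise polynomials

The entries of $\Phi_\ell$ may involve large cancellations between different collocation points. The next two lemmas control them without reference to the spectrum of $G$.

**Lemma B.4.** *Let $F(u)=\sum_iP_i(u)\mathbf 1_{\{u\cdot y_i>0\}}$ on $V$, where the $P_i$ are polynomials of degree at most $p$. Let $\mathbb B\subset V$ be the closed ball of radius $R$ about $0$. At every $u\in\mathbb B$ off the hyperplanes,*

$$F(u)^2+R^2|\nabla F(u)|^2\le A\operatorname{avg}_{\mathbb B}F^2 .$$

*Proof.* We use two facts about a polynomial $Q$ of degree at most $p$ on a convex body $U$.

- (M1) If $U$ contains a ball of radius $\varrho$, then $\sup_U|\nabla Q|\le2p^2\varrho^{-1}\sup_U|Q|$ [19].
- (M2) We have $|Q|\ge\frac12\sup_U|Q|$ on the copy of $U$ shrunk by the factor $4p^2$ about a maximizer of $|Q|$. This follows from the univariate Markov inequality on segments that start at the maximizer. Hence $\sup_UQ^2\le4(4p^2)^{\dim U}\operatorname{avg}_UQ^2$.

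Normalize $R=1$ and $\operatorname{avg}_{\mathbb B}F^2=1$. Put $\eta=\Delta/(16p^2nd_*)$ and $\eta'=\eta/(4p^2)$.

*Step 1: $P_i$ is bounded near $H_i$.* Fix $i$ and $j\ge0$, and let $Q$ be the $j$th derivative of $P_i$ normal to $H_i$. Apply (M2) on $\mathbb B\cap H_i$ and halve the radius of the resulting disc. We obtain a disc in $H_i$ of radius $1/(8p^2)$, at distance at least $1/(8p^2)$ from $\partial\mathbb B$, on which $|Q|\ge\frac12\sup_{\mathbb B\cap H_i}|Q|$.

For $l\ne i$, the points of $H_i$ within distance $\eta$ of $H_l$ form a slab of width at most $4\eta/\Delta$. This slab covers at most the fraction $(4\eta/\Delta)\cdot4p^2d_*=1/n$ of the disc. So some point of the disc is the center of a ball of radius $\eta$ that lies in $\mathbb B$ and meets no hyperplane other than $H_i$.

On the two halves of that ball, $F$ equals two polynomials whose difference is $P_i$. By (M2), each is bounded by $A$ on its half. Applying (M1) $j$ times gives

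$$\sup_{\mathbb B\cap H_i}|Q|\le4A\,(\eta')^{-j}.$$

Taylor's formula in the normal direction now shows that $|P_i|\le4eA$ at all points of $\mathbb B$ within distance $\eta'$ of $H_i$.

*Step 2: the local polynomial is bounded.* Let $F_u$ be the polynomial that agrees with $F$ near $u$. The ball $U=u+\frac{\eta'}2(\mathbb B-u)\subset\mathbb B$ contains $u$ and has diameter $\eta'$. On $U$, the difference $F-F_u$ involves only those $P_i$ whose hyperplanes meet $U$. By Step 1, $|F-F_u|\le4enA$ there. Also $\operatorname{avg}_UF^2\le(2/\eta')^{d_*}$. Applying (M2) and then (M1) to $F_u$ on $U$ proves the lemma. ∎

Let $\mathcal S$ be the set of functions $\sum_i\mathbf 1_{\{w\cdot y_i>0\}}(w\cdot y_i)^aQ_i(w)$, where the $Q_i$ are homogeneous of a common degree $k'\le k$ and $a+k'\le p$. It contains the entries of $\Phi_\ell$. Off the hyperplanes, it is closed under partial differentiation.

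**Lemma B.5.** *Let $F\in\mathcal S$. Then $\mathbb E|\nabla F|^2\le A\,\mathbb EF^2$. Moreover, there is $M\in\mathcal C$ with $F^2\le M$ off the hyperplanes and $\mathbb EM\le A\,\mathbb EF^2$.*

*Proof.* Write $w=u+z$ with $u\in V$ and $z\in V^\perp$. For fixed $u$, the function $F$ is a polynomial in $z$, so $\mathbb E|\nabla_zF|^2\le p\,\mathbb EF^2$.

For fixed $z$ and $R\ge1$, Lemma B.4 gives $\int_{|u|\le R}|\nabla_uF|^2\le A\int_{|u|\le R}F^2$. Integrate against $Re^{-R^2/2}\,dR$ on $[1,\infty)$. This produces the weight $e^{-\max(1,|u|)^2/2}$, which is within a factor $\sqrt e$ of $e^{-|u|^2/2}$. The first claim follows.

For the second claim, fix $A$ as in Lemma B.4 and put $\varrho=|u|$. That lemma bounds $F(\cdot+z)^2$ on the ball of radius $\varrho$ by $A$ times its average. In particular, the concentric ball of relative volume $1/(2A)$ contributes at most half of this average. Hence $F^2\le M$, where

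$$M(w)=2A\operatorname{avg}_{x\in V,\,|x|\le1}\Big(\big[F(\varrho x+z)^2+F(\varrho x-z)^2\big]\,\mathbf 1_{\{|x|^{d_*}>1/(2A)\}}\Big).$$

If $x$ is uniform on the sphere of radius $\tau\le1$, then $\varrho x$ has the law of $\tau u$. The density of this law is at most $\tau^{-d_*}$ times that of $u$. Thus $\mathbb EM\le8A^2\,\mathbb EF^2$.

It remains to show that $M\in\mathcal C$. For fixed $x$ we can write

$$F(\varrho x+z)=\varrho^a\big[Q'(\varrho^2,z)+\varrho\,Q''(\varrho^2,z)\big],$$

where the bracket is a homogeneous polynomial of degree $k'$ in $(\varrho,z)$. By homogeneity,

$$F(\varrho x+z)^2+F(\varrho x-z)^2=2\varrho^{2a}\Big(Q'^2+\sum_j(u_jQ'')^2\Big).$$

Here $Q'$ and $u_jQ''$ are homogeneous polynomials of degree $k'$ in $w$. Also $\varrho^{2a}$ is a positive multiple of the average of $(w\cdot e)^{2a}$ over unit vectors $e\in V$. Hence $M\in\mathcal C$. ∎

**Proposition B.6.** *There are $M_\ell\in\mathcal C$ such that*

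$$\big(|\Phi_\ell|^2+|\nabla\Phi_\ell|^2+|\nabla^2\Phi_\ell|^2\big)(w+h)\le M_\ell(w)\tag{9}$$

*whenever $|h|\le p^{-1/2}$ and $w+h$ is off the hyperplanes. The sum $\Theta=\sum_\ell\mathbb EM_\ell$ is at least $N$, and we can arrange either of the following.*

*(I) $\Theta\le45p^2\kappa$ and $M_\ell\ge|\Psi_\ell|^2/\lambda_0$.*

*(II) $\Theta\le NA$.*

*Proof.* The lower bound follows from $\sum_\ell\mathbb E|\Phi_\ell|^2=N$.

Each entry of $\Psi_\ell$ is $P\mathbf 1_{\{w\cdot y_i>0\}}$ with $P$ admissible. Its second moment is $\frac12\mathbb EP^2$, because $P^2$ is even. For (I), sum $(P^2+|\nabla P|^2+|\nabla^2P|^2)/\lambda_0$ over the entries and apply Lemma B.1(a) and (b). This gives $\Theta\le6e^2p^2\kappa$.

For (II), apply Lemma B.5 to the entries of $\Phi_\ell$ and to their first and second derivatives. Then apply Lemma B.1(b). ∎

## C Proofs

We first describe the initialization, then bound the length of the trajectory, and then prove the two theorems. Let $\Gamma$ and $\Lambda$ be as in Theorem 4.1. Since $\kappa\ge N$, we have $\Lambda\ge\log(32N/\delta)$ and $\Lambda\ge\log(2p)$. Fix one choice in Proposition B.6, and put

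$$M_{\ell r}=M_\ell(w_{\ell r}(0)),\qquad R_0^2=12\Lambda\Theta+2B .$$

**Proposition C.1.** *Let $0<\tau\le1/(112\Lambda)$, $h>0$ and $\Lambda'=\max\{\Lambda,\log\frac{8\Theta}{\tau\delta}\}$. Call a neuron near if $w_{\ell r}(0)$ is within distance $h$ of some $H_i$. If $m\ge\Theta W(\Lambda')/\tau$, then the following hold at initialization with probability at least $1-\delta$.*

*(a) $M_{\ell r}\le\tau m$ for all $\ell,r$.*

*(b) $\frac1m\sum M_{\ell r}\le3\Theta$ and $\frac1m\sum_{\rm near}M_{\ell r}\le2n(p+1)h\Theta+\tau\Lambda$.*

*(c) $\frac1m\sum\Phi_\ell(w_{\ell r})\Phi_\ell(w_{\ell r})^\top\succeq\frac34I$.*

*(d) $\lambda_0^{-1/2}|\rho|\le R_0$ under choice (I), and $|G^{-1/2}\rho|\le R_0$ under choice (II).*

*Proof.* Lemma B.3 gives

$$\sum_\ell\mathbb E[M_\ell\mathbf 1_{\{M_\ell>\tau m\}}]\le\tau\delta/8.\tag{10}$$

By Markov's inequality and a union bound, (a) fails with probability at most $\delta/8$. In the sums in (b) and (c), delete the terms with $M_{\ell r}>\tau m$. On the event (a), this changes nothing.

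Independent variables $X_j\in[0,\tau]$ satisfy $\sum X_j\le2\sum\mathbb EX_j+\tau\Lambda$ except with probability $e^{-\Lambda}$, because $e^x\le1+2x$ on $[0,1]$. Together with Lemma B.1(c), this gives (b).

For (c) we use the matrix Chernoff bound [20]. Consider a sum of independent positive semidefinite $N\times N$ matrices of norm at most $\tau$, whose mean has least eigenvalue $\mu$. Its least eigenvalue is below $(1-\epsilon)\mu$ with probability at most $Ne^{-\epsilon^2\mu/(2\tau)}$. Here $\mu\ge7/8$ by (10). With $\epsilon=1/7$, the failure probability is at most $Ne^{-\Lambda}$.

For (d), condition on the hidden weights. For vectors $a_j$ and independent signs $\epsilon_j$, we have $|\sum\epsilon_ja_j|^2\le2\Lambda\sum|a_j|^2$ except with probability $2e^{-\Lambda}$ [21]. By (b), the network part of the vector in (d) then has squared norm at most $6\Lambda\Theta$. The data part has squared norm at most $B$.

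The total failure probability is at most $\delta/8+(N+4)e^{-\Lambda}<\delta$. ∎

The usual length estimate involves the condition number of the kernel. The following estimate avoids it.

**Lemma C.2.** *Let $\dot\rho=-K(t)\rho$ on $[0,T]$ and let $K_0\succ0$. Suppose that $E(t)=K_0^{-1/2}K(t)K_0^{-1/2}-I$ satisfies $\|E(t)\|\le1/(2\sqrt N)$. Then*

$$\int_0^T|K_0^{1/2}\rho|\,dt\le2\sqrt N\,|K_0^{-1/2}\rho(0)|.$$

*Proof.* Work in an orthonormal eigenbasis of $K_0$ and put $u=K_0^{-1/2}\rho$. Then $\dot u=-(I+E)K_0u$. Since $K_0$ is diagonal and positive, for almost every $t$,

$$\frac d{dt}|u|_{\ell^1}=\operatorname{sgn}(u)\cdot\dot u\le-|K_0u|_{\ell^1}+\sqrt N\,\|E\|\,|K_0u|\le-\tfrac12|K_0u|.$$

Integrate, and use $|u(0)|_{\ell^1}\le\sqrt N|u(0)|$. ∎

### C.1 Proof of Theorem 4.1

We treat the two entries of $\Gamma$ separately. In each case we choose $\tau\le1/(112\Lambda)$ with $\Theta/\tau\le C\Gamma\Lambda$. Then $\Lambda'\le C\Lambda$, so the assumed width allows us to apply Proposition C.1. We work on its event.

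**Case I: $\Gamma$ equals its first entry.** Use choice (I) and $\tau=1/(256pR_0^2)$. Then $\Theta/\tau\le Cp^5\kappa(\kappa+B)\Lambda$.

Suppose $|\theta-\theta(0)|\le2R_0$. Form the matrix with column blocks $m^{-1/2}\Phi_\ell(w_{\ell r})$, and replace a block by zero if $w_{\ell r}$ has moved by more than $p^{-1/2}$. By (9) and (a), every block, replaced or not, differs from its initial value by at most $\sqrt{p\tau}\,|w_{\ell r}-w_{\ell r}(0)|$.

The whole matrix therefore changes by at most $2\sqrt{p\tau}R_0=1/8$. By (c), its $N$th singular value is at least $\sqrt3/2-1/8>1/\sqrt2$. The deleted blocks and the hidden layer contribute positive semidefinite terms to $K$. Hence $K\succeq G/2$ on this ball.

While the flow stays in the ball and $\rho\neq0$, (6) gives

$$-\frac d{dt}|\rho|=\frac{|\dot\theta|^2}{|\rho|}\ge\sqrt{\lambda_0/2}\;|\dot\theta| .$$

If $\rho$ reaches zero, the flow stops. By (d), the path has length at most $\sqrt2R_0<2R_0$. So the flow never leaves the ball, and (1) follows.

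**Case II: $\Gamma$ equals its second entry.** Use choice (II). For a small absolute constant $c$, put

$$h=\frac{c}{npJ\Theta\sqrt N},\qquad\tau=\frac{h^2}{144JNR_0^2}.$$

Then $\Theta/\tau\le Cn^2p^2J^3N^2\Theta^3R_0^2\le J^3N^6A(1+B)\Lambda$.

We have $G^{-1/2}KG^{-1/2}=\sum Z_{\ell r}Z_{\ell r}^\top$, where

$$Z_{\ell r}=m^{-1/2}\big[\,\Phi_\ell(w),\ \nabla_w(\Phi_\ell(w)v)\,\big]\quad\text{at }(w,v)=(w_{\ell r},v_{\ell r}).$$

Let $T$ be the first time at which some pair $(w_{\ell r},v_{\ell r})$ has moved by $h$. Before time $T$ we have $|v_{\ell r}|\le2\sqrt J$, so (9) gives

$$|Z_{\ell r}|\le2\sqrt{JM_{\ell r}/m}.$$

By convexity, this bound also holds on the hyperplanes. A neuron that is not near stays in one cell. For such a neuron, (9) also gives

$$|Z_{\ell r}(t)-Z_{\ell r}(0)|\le4h\sqrt{JM_{\ell r}/m}.$$

Let $K_0$ be the kernel at initialization. By (b), for $t<T$ and $c$ small enough,

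$$\big\|G^{-1/2}(K(t)-K_0)G^{-1/2}\big\|\le48Jh\Theta+8J\big(2n(p+1)h\Theta+\tau\Lambda\big)\le\frac1{4\sqrt N}.$$

By (c), $K_0\succeq\frac34G$. Hence $K(t)\succeq G/2$ before time $T$, and Lemma C.2 applies.

The velocity of a neuron is $-Z_{\ell r}^\top G^{1/2}\rho$. By (a), (d) and Lemma C.2, its total displacement is at most

$$2\sqrt{J\tau}\int_0^T|G^{1/2}\rho|\,dt\le2\sqrt{J\tau}\cdot\tfrac43\cdot2\sqrt N R_0\le h/2 .$$

Thus $T=\infty$, and (1) follows. ∎

### C.2 Proof of Theorem 3.2

In this subsection we write $w=(\bar w,x)$. We first construct a polynomial whose mass lies on a set of probability about $e^{-\mathcal E}$.

**Lemma C.3.** *For every $\varepsilon>0$ there is $c>0$ with the following property. For all sufficiently large $p$, all $1\le k<p$ and all $d\geq 1$, there are a set $\mathcal A$ and a homogeneous polynomial $P=x^{p-k}Q(x,|\bar w|^2)$ of degree $p$ such that $\mathbb EP^2=1$,*

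$$\mathbb P(\mathcal A)\le e^{-\mathcal E+\varepsilon p/2}\qquad\text{and}\qquad\mathbb E[P^\sharp\mathbf 1_{\mathcal A^c}]\le e^{-cp}.$$

*Here $P^\sharp(w)=\sup_{|h|\le c\sqrt p}(P^2+|\nabla P|^2)(w+h)$.*

*Proof.* The property becomes weaker as $c$ decreases. Arguing by contradiction and passing to a subsequence, it suffices to find $c$ along any sequence with $p\to\infty$ on which $k/p$ and $d/p$ converge in $[0,\infty]$.

If either limit is zero, then $\mathcal E=\mathcal E(d,0,p)+o(p)$ by (4). In that case we replace $k$ by $0$, so that $\sigma=1$. In all cases, (5) now shows that $1/\sigma$ and $(1/\sigma-1)(2p+d)/p$ are bounded along the sequence. Define

$$X=2p+d(1-\sigma)=\frac{\big(\sqrt{(2p-k)(2p-k+d)}+\sqrt{k(k+d)}\big)^2}{2p+d}\in[2p,4p].\tag{11}$$

The two expressions agree because the numerator and $(S-s)^2=\sigma d(2p+d)$ add up to $(2p+d)^2$. Fix a small $\eta>0$ and put $j=\lfloor\eta p\rfloor$.

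*Step 1: a large second moment.* We find an admissible $P_0$ of degree $p-j$ with

$$\mathbb EP_0^2=1,\qquad\mathbb E[x^2P_0^2]\ge(1-3\eta)X.\tag{12}$$

If $k=0$, take $P_0\propto x^{p-j}$, for which the second moment is $2(p-j)+1$.

Otherwise, let $k_0$ be the largest even integer not exceeding $(1-\eta)k$, and put $a=p-j-k_0\ge0$. Let $\pi_i$ be the orthonormal polynomials for the weight $|t|^{2a}(1-t^2)^{d/2-1}$ on $[-1,1]$. These generalized Gegenbauer polynomials satisfy [22]

$$t\pi_i=\sqrt{\zeta_{i+1}}\,\pi_{i+1}+\sqrt{\zeta_i}\,\pi_{i-1},\qquad\zeta_i=\frac{i'(i'+d-2)}{(2i+2a+d-3)(2i+2a+d-1)},$$

where $i'=i$ for even $i$ and $i'=i+2a$ for odd $i$.

Let $\Pi$ be the sum of the $\pi_i$ over even $i\in[k_0-\sqrt p,k_0]$, and take $P_0\propto x^a|w|^{k_0}\Pi(x/|w|)$. In polar coordinates,

$$\mathbb E[x^2P_0^2]=\big(d+1+2(p-j)\big)\,\frac{\|t\Pi\|^2}{\|\Pi\|^2},$$

where the norms are taken with respect to the weight above. For each odd $i$ between two indices of the sum, the coefficient of $\pi_i$ in $t\Pi$ is $\sqrt{\zeta_i}+\sqrt{\zeta_{i+1}}$. Since $k_0$ is of order $p$, the second moment is at least $1-o(1)$ times the fraction in (11) with $(k,p)$ replaced by $(k_0,p-j)$. That fraction is at least $((1-\eta)^2-o(1))X$, which proves (12).

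Let $P=x^jP_0/\|x^jP_0\|_2$. It has the required form. By (12) and Jensen's inequality,

$$\|x^jP_0\|_2^2\ge((1-3\eta)X)^j.\tag{13}$$

*Step 2: the rare set.* Put

$$\mathcal A=\{x^2\ge(1-5\eta)X,\ \ |w|^2\le(1+\eta)(2p+d)\},$$

$$\Xi=\tfrac12(1-\eta)x^2-\tfrac12\big(\tfrac1\sigma-1\big)|\bar w|^2=\tfrac12\big(\tfrac1\sigma-\eta\big)x^2-\tfrac12\big(\tfrac1\sigma-1\big)|w|^2 .$$

The first expression gives $\mathbb Ee^\Xi=\eta^{-1/2}\sigma^{d/2}$. By (11), $X/\sigma-(1/\sigma-1)(2p+d)=2p$. So the second expression gives $\Xi\ge p-C_1\eta p$ on $\mathcal A$, where $C_1$ depends only on the sequence. By Markov's inequality and (5),

$$\mathbb P(\mathcal A)\le\eta^{-1/2}e^{-\mathcal E+C_1\eta p}.$$

Choosing $\eta<1/10$ with $C_1\eta\le\varepsilon/4$ gives the first claim.

*Step 3: the mass outside $\mathcal A$.* Let $c\le\eta/2$. If $x^2<(1-5\eta)X$, then $(|x|+c\sqrt p)^2\le(1-4\eta)X$. Apply Lemma B.1 to $P_0$ and use (13). The contribution of this region to $\mathbb EP^\sharp$ is then at most

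$$Cp^2e^{2cp}\Big(\frac{1-4\eta}{1-3\eta}\Big)^j\le Cp^2e^{2cp-\eta j}.$$

For the region $|w|^2>(1+\eta)(2p+d)$, Lemma B.1 bounds $P^\sharp$ by an element of $\mathcal C$ with mean at most $(1+p)e^{2cp}$. Weighting $\gamma$ by the square of a homogeneous polynomial of degree $l\le p$ gives $|w|^2$ the law $\chi^2_{d+1+2l}$. So this region contributes at most

$$(1+p)e^{2cp}\,\mathbb P\big(\chi^2_{d+1+2p}>(1+\eta)(2p+d)\big)\le(1+p)e^{2cp-c_\eta p},$$

where $c_\eta>0$ depends only on $\eta$. Taking $c$ small proves the second claim. ∎

*Proof of Theorem 3.2.* Take $P$, $\mathcal A$ and $c$ from Lemma C.3.

*The problem.* Let $\Omega$ be the ball of radius $\frac12$ about the origin. The interior point is $0$ and the boundary point is $e_1/2$. At the interior point the feature is

$$\psi_1(w)=\mathbf 1_{\{x>0\}}\sum_{|\alpha|\le k}a_\alpha\frac{p!}{(p-|\alpha|)!}\,\bar w^\alpha(x/2)^{p-|\alpha|}.$$

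Since $x^{p-k}$ divides $P$, we can choose constants $a_\alpha$ such that $\psi_1=\sqrt2\,P\mathbf 1_{\{x>0\}}$. Then $\mathbb E\psi_1^2=1$.

The coefficient of a monomial $w^\beta$ in $P$ is also a top-degree Hermite coefficient of $P$. Its modulus is therefore at most $1/\sqrt{\beta!}$. Hence $|a_\alpha|\le\sqrt2\max_i2^i/\sqrt{i!}<5$.

On the boundary, impose a Dirichlet condition with feature $\psi_2=\tilde a_0\big((w_1+x)/2\big)_+^p$. Choose $\tilde a_0>0$ so that $\mathbb E\psi_2^2=1$; then $\tilde a_0\le2$. Thus $\operatorname{tr}G=2$.

Let $\psi_2'$ be the image of $\psi_2$ under $\bar w\mapsto-\bar w$. It is independent of $\psi_2$, so $\mathbb E\psi_2\psi_2'=(\mathbb E\psi_2)^2\le\frac12$. Since $\psi_1$ is invariant under this reflection,

$$|\mathbb E\psi_1\psi_2|\le\tfrac12\|\psi_2+\psi_2'\|_2\le\sqrt3/2 .$$

Hence $\lambda_0\ge1-\sqrt3/2>1/8$.

*The initialization.* Let $m\le e^{\mathcal E-\varepsilon p}$ and $U(\theta)=m^{-1/2}\sum_rv_r\psi_1(w_r)$. The interior residual is $U-1$.

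By Lemma C.3, no $w_r(0)$ lies in $\mathcal A$, except with probability $e^{-\varepsilon p/2}$. By Markov's inequality, except with a further probability $e^{-cp/2}$,

$$\frac1m\sum_rP^\sharp(w_r(0))\le e^{-cp/2}.\tag{14}$$

Given such hidden weights, $U(\theta(0))$ has mean zero and variance at most $2e^{-cp/2}$. So $|U(\theta(0))|\le1/8$, except with probability $128e^{-cp/2}$.

Finally, $\mathbb E\mathcal L(0)=\frac12(\operatorname{tr}G+|b|^2)=\frac32$. So $\mathcal L(0)\le\sqrt p$, except with probability $\frac3{2\sqrt p}$. For large $p$, all these events hold together with probability at least $1-2/\sqrt p$.

*The flow.* Consider the ball $|\theta-\theta(0)|\le c\sqrt p$. By (14), $U$ is Lipschitz on it with constant at most $\sqrt2\,(1+c\sqrt p)\,e^{-cp/4}$. For large $p$, we therefore have $|U|\le1/4$ on the whole ball, and so $\mathcal L\ge9/32$ there.

By (6), the flow stays in this ball until time $c^2\sqrt p$. This proves the theorem with the constant $c^2$. At that time, (1) would give $\mathcal L\le\sqrt p\,e^{-c^2\sqrt p/8}<1/4$ for large $p$, so (1) fails. ∎
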